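# Limits of the $L_2$ maximum principle for vector-valued states under partial information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sjursen's maximum principle with partial information is stated for real-valued states under $L_2$-conditions. We show that it does not extend to vector-valued states. We construct strictly concave linear-quadratic problems, with deterministic controls and an unbounded random drift matrix $A$, which satisfy the vector form of its hypotheses, but whose unique optimal control violates the Hamiltonian condition. One is two-dimensional and driven by a single default, and $\int|A|\,dt$ has all moments. Another is three-dimensional and driven by a Brownian motion.

For linear systems controlled through a state-independent noise coefficient, with integrable payoff and integrable control derivative of the Hamiltonian, we also find two sharp exponents. With continuous noise the $L_2$-conditions suffice if $\int|A|\,dt$ has a first moment, and no lower moment will do. With $A=0$ and general noise, square integrability of the terminal gradient can be relaxed to $L^2(\log L)^{-\alpha}$ exactly when $\alpha\le2$.

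## 1. Introduction

A stochastic maximum principle rests on an integration by parts, and this step needs some integrability. With an adjoint BSDE one imposes conditions that make the resulting stochastic integrals true martingales, see e.g. [BØ07, SW21]. Meyer-Brandis, Øksendal and Zhou [MØZ09] use instead an explicit adjoint process and assume Malliavin differentiability. Sjursen [Sj14, Theorem 4.4] uses the non-anticipating derivative, and asks only for $L_2$-conditions. On the adjoint process and on the derivative of the state these are imposed *at each fixed time*. Another route to $L_2$ data is the white noise approach of [AØ17].

The state in [MØZ09, Sj14] is real-valued. We ask whether the dimension can be raised, and how far the $L_2$-conditions can then be lowered. Consider the performance functional
$$J(u)=\mathbb E\Big[\xi\cdot X^u_1-\frac12\int_0^1u_t^2\,dt\Big]\tag{1.1}$$
and the $\mathbb R^d$-valued state process
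$$X^u_t=\int_0^tA_sX^u_s\,ds+\int_0^t\!\int_{\mathcal Z}u_s\psi_s(z)\,\mu(ds,dz),\qquad t\in[0,1].\tag{1.2}$$
Here $\mu$ is a martingale random field for a filtration $\mathbb G$, and the real-valued control $u$ is predictable for a filtration $\mathbb F\subseteq\mathbb G$. The maximum principle asserts that $u$ is a critical point of $J$ if and only if
$$\mathbb E\Big[\frac{\partial\mathcal H_t}{\partial u}(u_t,X^u_t)\,\Big|\,\mathcal F_t\Big]=0,\qquad dt\times d\mathbb P\text{-a.e.},\tag{1.3}$$
where $\mathcal H$ is the Hamiltonian. We always assume that the adjoint processes are defined and that the payoff and $\partial\mathcal H/\partial u$ are integrable (Assumption 3.1). Under this assumption we prove the following.

1. With deterministic controls, **the $L_2$-conditions do not imply the maximum principle when $d=2$.** In the example the noise is a single compensated default, and $\xi$ and $\psi$ are bounded. Moreover $\int_0^1|A|\,dt$, $\sup_t|X^u_t|$ and the adjoint process at fixed times have moments of all orders (Theorem 6.1).
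2. For continuous noise, the $L_2$-conditions and $\mathbb E\int_0^1|A|\,dt<\infty$ imply the principle in every dimension (Theorem 4.1). It can fail for $d=3$ and Brownian noise if $\int_0^1|A|\,dt$ only has all moments of order less than one (Theorem 7.1).
3. For $A=0$ and square integrable $\psi$, the condition $\mathbb E[|\xi|^2/\log^\alpha(e+|\xi|)]<\infty$ implies the principle if $\alpha\le2$ (Theorem 4.1). For $\alpha>2$ it does not, already when $d=2$ (Theorem 6.2).
4. If $\mathbb F=\mathbb G$, the principle holds with no further condition (Theorem 4.1). The failures are therefore caused by partial information.

We know of no earlier examples or thresholds of this kind.

**Remark 1.1.** The examples hide a doubling strategy in the product of the state and the adjoint process. A fully informed controller could switch off during a losing streak, and her payoff would not be integrable. Ordinarily a deterministic control can do the same, by oscillating on the time scales of the bets. We prevent this by placing the bets in windows of random position and scale, on which any given bounded function looks nearly constant.

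Such windows come from Drucker's work on prediction [Dr13], see also the local repetition lemma of [FKT17] and [QV19]. The new step is to nest them in a subcritical branching scheme, so that infinitely many changes of scale leave a summable error. A related contrast between dimensions one and two is known for self-normalized martingales [CQRZ26].

Sections 2 and 3 fix the setting, and Section 4 contains the positive results. The doubling scheme is built in Section 5. It is applied to default risk in Section 6 and to Brownian noise in Section 7. In Section 8 we rewrite the payoff so that the examples meet the hypotheses of [Sj14] literally.

## 2. The martingale random field

Let $(\Omega,\mathcal G,\mathbb P)$ carry a filtration $\mathbb G=\{\mathcal G_t,\ t\in[0,1]\}$ satisfying the usual conditions. Let $\mu$ be a martingale random field on $[0,1]\times\mathcal Z$ in the sense of [DE10], with conditional variance measure $\lambda_t(dz)\,dt$. In our examples $\mathcal Z$ is a single point. Then $\mu$ is simply a square integrable martingale with $d\langle\mu\rangle_t=\lambda_t\,dt$.

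For a predictable field $\psi$ put
$$Q(\psi)=\int_0^1\!\int_{\mathcal Z}|\psi_t(z)|^2\lambda_t(dz)\,dt .$$
If $Q(\psi)<\infty$ a.s., then $\int\psi\,d\mu$ is a locally square integrable martingale. We write $\psi\in\mathcal I$ if $\mathbb EQ(\psi)<\infty$. We call $\mu$ *continuous* if all these integrals have continuous paths.

For $\eta\in L_2$ let $N_t=\mathbb E[\eta|\mathcal G_t]$. The *non-anticipating derivative* $\mathscr D\eta$ is the integrand of $\mu$ in the Kunita–Watanabe decomposition of $N$ [DE10, Theorem 3.1]. Thus
$$\Big\langle N,\int\psi\,d\mu\Big\rangle_t=\int_0^t\!\int_{\mathcal Z}(\mathscr D_{s,z}\eta)\,\psi_s(z)\,\lambda_s(dz)\,ds.\tag{2.1}$$
By localization, $\mathscr D\eta$ is defined and (2.1) holds whenever $\eta\in L_1$ and $N$ is locally square integrable. On vectors $\mathscr D$ acts by coordinates.

## 3. Optimization problem

In (1.1)–(1.2), let $\xi$ be a $\mathcal G_1$-measurable random vector. Let $A$ and $\psi$ be predictable, with $\int_0^1|A_t|\,dt+Q(\psi)<\infty$ a.s., where $|A_t|$ is the operator norm. The admissible controls are the $\mathbb F$-predictable processes with values in $\mathcal U=(-2,2)$. A control $u$ is *critical* if $\frac{\partial}{\partial y}J(u+y\beta)|_{y=0}=0$ whenever $u\pm\beta$ are admissible.

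The first variation process $G_s(t)$ solves $\partial_sG_s(t)=A_sG_s(t)$, $G_t(t)=\mathrm{Id}$. Write $G_t=G_t(0)$. The adjoint processes are
$$p_t=G_1(t)^\top\xi=G_t^{-\top}p_0,\qquad \kappa_t(z)=G_t^{-\top}\mathscr D_{t,z}\,p_0 .$$
Equivalently, $\kappa$ is the integrand of $\mu$ in $P_t=G_t^{-\top}\mathbb E[p_0|\mathcal G_t]$, which solves the adjoint BSDE with an orthogonal martingale term. The Hamiltonian is
$$\mathcal H_t(v,x)=-\tfrac12v^2+p_t\cdot A_tx+vh_t,\qquad h_t=\int_{\mathcal Z}\kappa_t(z)\cdot\psi_t(z)\,\lambda_t(dz).$$

**Assumption 3.1.** We have $p_0\in L_1$, and $\mathbb E[p_0|\mathcal G_t]$ is locally square integrable. Moreover $\mathbb E\int_0^1|h_t|\,dt<\infty$, and $\xi\cdot X_1^\beta\in L_1$ for all bounded $\mathbb F$-predictable $\beta$.

**Definition 3.2.** The *$L_2$-conditions* hold if $\psi\in\mathcal I$ and, for all bounded $\mathbb F$-predictable $\beta$,
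$$\sup_t\mathbb E|p_t|^2+\sup_t\mathbb E|X_t^\beta|^2+\mathbb E\big[(\xi\cdot X^\beta_1)^2\big]<\infty .$$

The derivative of $J$ at $u$ in the direction $\beta$ is $\mathbb E[\xi\cdot X_1^\beta-\int_0^1u\beta\,dt]$, and $\partial\mathcal H_t/\partial u=h_t-u_t$. Hence the maximum principle holds as soon as
$$\mathbb E[\xi\cdot X_1^\beta]=\mathbb E\int_0^1\beta_th_t\,dt\quad\text{for all bounded $\mathbb F$-predictable }\beta.\tag{3.1}$$

**Definition 3.3.** A *counterexample* is a problem satisfying Assumption 3.1 in which $\mathbb F$ is trivial, $h=0$, and
$$J(u)=\int_{\mathcal T}u_t\,dt-\frac12\int_0^1u_t^2\,dt$$
for a Borel set $\mathcal T\subseteq[0,1]$ of positive measure.

In a counterexample both implications of the maximum principle fail. The unique optimal control is $\mathbf 1_{\mathcal T}$, and for it $\partial\mathcal H_t/\partial u=-1$ on $\mathcal T$. The only control satisfying (1.3) is $u=0$, which is not critical.

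## 4. Maximum principle

**Theorem 4.1.** *Let $d\ge1$ and suppose Assumption 3.1 holds. Then (3.1), and hence the maximum principle, holds in each of the following cases.*

*i) $\mathbb F=\mathbb G$.*

*ii) $\mu$ is continuous, $p_0\in L_2$, $\xi\cdot X_1^\beta\in L_2$ for all bounded deterministic $\beta$, and*
$$\mathbb E\Big[\int_0^1|A_t|\,dt+\log\big(1+Q(\psi)\big)\Big]<\infty .$$

*iii) $A=0$, $\psi\in\mathcal I$ and $\mathbb E\big[|\xi|^2/\log^2(e+|\xi|)\big]<\infty$.*

*Proof.* Let $|\beta|\le1$ and put
$$S=\int G^{-1}\psi\,d\mu,\qquad Y=\int\beta\,dS,\qquad N_t=\mathbb E[p_0|\mathcal G_t].$$
Then $X^\beta=GY$ and $\xi\cdot X_1^\beta=p_0\cdot Y_1$. By (2.1), $M=N\cdot Y-\int\beta h\,dt$ is a local martingale.

If $\tau$ is a stopping time with $p_0\cdot Y_\tau\in L_1$, then $N_\tau\cdot Y_\tau=\mathbb E[p_0\cdot Y_\tau|\mathcal G_\tau]$. In particular, if $\sup_{t\le\tau}|p_0\cdot Y_t|\in L_1$, then $M$ stopped at $\tau$ is of class (D), and
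$$\mathbb E[p_0\cdot Y_\tau]=\mathbb E\int_0^\tau\beta_th_t\,dt.\tag{4.1}$$

The map $\beta\mapsto p_0\cdot Y_1$ is continuous from the supremum norm to convergence in probability. By the closed graph theorem it is bounded into $L_1$. In case ii) its restriction to deterministic $\beta$ is bounded into $L_2$.

Apply these bounds to the functions equal to $\pm1$ on the intervals of a partition $(t_j)$, and average over the signs. Khintchine's inequality bounds the norm of $(\sum_j|p_0\cdot(S_{t_{j+1}}-S_{t_j})|^2)^{1/2}$ uniformly in the partition. By Fatou's lemma,
$$\Xi:=\big(p_0^\top[S]_1\,p_0\big)^{1/2}\in L_1,\qquad\text{and }\Xi\in L_2\text{ in case ii)}.\tag{4.2}$$

*Case i).* Let $0=\tau_0\le\tau_1\le\dots$ reduce $M$, with $\tau_n=1$ eventually a.s. Since $\beta\mathbf 1_{[0,\tau_n]}$ is $\mathbb F$-predictable, $p_0\cdot Y_{\tau_n}\in L_1$ and (4.1) holds for $\tau_n$. For the same reason the finite subsums of $\sum_np_0\cdot(Y_{\tau_{n+1}}-Y_{\tau_n})$ are bounded in $L_1$. In a Banach space containing no copy of $c_0$, such as $L_1$, a series with bounded finite subsums converges in norm [BP58]. So we may let $n\to\infty$ in (4.1).

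*Case ii).* We use the method of mixtures, see [PLS09]. Let $V_t=\mathrm{Id}+[Y]_t$. Integrate the supermartingales $\exp(x\cdot Y_t-\frac12x^\top[Y]_tx)$ against the standard Gaussian law of $x\in\mathbb R^d$. This shows that
$$(\det V_t)^{-1/2}\exp\big(\tfrac12Y_t^\top V_t^{-1}Y_t\big)$$
is a positive supermartingale starting at $1$. Its supremum exceeds $e^y$ with probability at most $e^{-y}$, so
$$\mathbb E\sup_tY_t^\top V_t^{-1}Y_t\le2+\mathbb E\log\det V_1 .$$
The right side is finite, because $\operatorname{tr}[Y]_1\le Q(\psi)\exp(2\int_0^1|A|\,dt)$. Furthermore
$$|p_0\cdot Y_t|^2\le(|p_0|^2+\Xi^2)\,Y_t^\top V_t^{-1}Y_t .$$
By (4.2) and the Cauchy–Schwarz inequality, $\sup_t|p_0\cdot Y_t|\in L_1$. Thus (4.1) holds with $\tau=1$.

*Case iii).* This is a weak-tail argument in the spirit of [AGY80]. Now $p_0=\xi$, and $Y^*=\sup_t|Y_t|\in L_2$. For $x,y\ge0$,
$$\frac{xy}{\log(e+y)}\le y^2+C+\frac{Cx^2}{\log^2(e+x)},$$
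as one sees by separating $y\le\sqrt x$ and $y>\sqrt x$. Therefore
$$\int_0^\infty\frac{\mathbb E[|\xi|;\,Y^*>s]}{\log(e+s)}\,ds\le C\,\mathbb E\frac{|\xi|Y^*}{\log(e+Y^*)}<\infty .$$
Since $\int^\infty ds/(s\log s)=\infty$, we have $s\,\mathbb E[|\xi|;Y^*>s]\to0$ along some sequence $s\to\infty$.

Let $\tau_s=\inf\{t:|Y_t|>s\}\wedge1$. Then $\sup_{t\le\tau_s}|\xi\cdot Y_t|\le s|\xi|+\Xi$, so (4.1) holds for $\tau_s$. Finally
$$\mathbb E|\xi\cdot(Y_1-Y_{\tau_s})|\le\mathbb E\big[|\xi\cdot Y_1|+\Xi+s|\xi|;\ Y^*>s\big],$$
which tends to zero along the same sequence. ∎

## 5. The doubling scheme

From now on $\beta$ is a deterministic Borel function with $|\beta|\le1$, and $\beta(I)$ is its average over an interval $I$. Intervals are open on the left and closed on the right. Constants $C$ do not depend on $\beta$ or $t$.

The first lemma is a form of the prediction lemma of [Dr13, FKT17, QV19].

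**Lemma 5.1.** *Let $I$ be an interval, $m\ge2$ and $\varepsilon>0$. There is a random interval $O\subseteq I$, taking finitely many values, with $\mathbb P(t\in O)\le\varepsilon$ for all $t$ and the following property. If $O$ is cut into $m$ equal slots $O^1,\dots,O^m$, then for every $\beta$*
$$\mathbb E\beta(O)=\beta(I),\qquad\mathbb E\max_{i,j}|\beta(O^i)-\beta(O^j)|^2\le\varepsilon^2 .$$

*Proof.* Choose $n$ uniformly in $\{n_0,\dots,2n_0-1\}$, cut $I$ into $m^n$ equal parts, and let $O$ be a uniformly chosen part. Then $\mathbb E\beta(O)=\beta(I)$ and $\mathbb P(t\in O)\le m^{-n_0}$.

Let $\beta_n$ be the function obtained by averaging $\beta$ on each of the $m^n$ parts. These functions form a martingale in $L_2(I,dt/|I|)$, so
$$\mathbb E\sum_i|\beta(O^i)-\beta(O)|^2=\frac m{n_0}\sum_{n=n_0}^{2n_0-1}\|\beta_{n+1}-\beta_n\|^2\le\frac m{n_0}.$$
Take $n_0$ large. ∎

The scheme has the following parameters, for $k\ge1$:

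- powers of two $r_k\ge2$ and $w_k\ge2w_{k-1}$, where $w_0=1$;
- numbers of slots $m_k$;
- accuracies $\varepsilon_k\le r_k^{-1/2}$.

Put $R_k=r_1\cdots r_k$ and $L_k=\log_2(r_kw_k/w_{k-1})$. Consider the tree with root $\emptyset$ in which each vertex of generation $k-1$ has $r_k$ children. We write $|v|$ for the generation of $v$.

**The windows.** Let $I_\emptyset=(0,1]$. If $|v|=k-1$, cut $I_v$ into $r_k$ equal parts, one for each child. In the part belonging to the child $v'$, choose a *window* $O_{v'}$ by Lemma 5.1 with parameters $m_k,\varepsilon_k$. These choices are independent given the earlier generations. Let $I_{v'}$ be the last but one slot of $O_{v'}$.

Define
$$o_v=\max_{i,j}|\beta(O_v^i)-\beta(O_v^j)|,\qquad\Delta_v=\beta(I_v)-\frac1{r_{|v|+1}}\sum_{v'\text{ child of }v}\beta(I_{v'}).$$
Given $I_v$, with $|v|=k-1$, the average of the $\beta(O_{v'})$ has mean $\beta(I_v)$ and variance at most $1/r_k$. Also $|\beta(I_{v'})-\beta(O_{v'})|\le o_{v'}$. Hence $\|\Delta_v\|_2\le2r_k^{-1/2}$. Since $o_v$ and $|\Delta_v|$ are at most $2$, we get for $q\ge2$
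$$\|o_v\|_q\le2\varepsilon_{|v|}^{2/q},\qquad\|\Delta_v\|_q\le2r_{|v|+1}^{-1/q}.\tag{5.1}$$

**The bets.** A vertex $v$ of generation $k\ge1$ has $L_k$ *bets* $b=(v,l)$, with stakes
$$x_b=x_{k,l}=2^{l-1}w_{k-1}/r_k,\qquad l=1,\dots,L_k.$$
Note that $\sum_lx_{k,l}\le w_k$. Each bet has a fair coin $\sigma_b=\pm1$. The coins are independent of each other and of the windows.

The root *survives*, and a vertex is *visited* if its parent survives. At a visited vertex the bets are *placed* in order, up to and including the first one with $\sigma_b=-1$. The vertex survives if all its $L_k$ coins equal $1$. So at a visited vertex of generation $k$,
$$\sum_{b\text{ placed at }v}x_b\sigma_b=w_k\mathbf 1_{\{v\text{ survives}\}}-w_{k-1}/r_k.\tag{5.2}$$

The slots of $O_v$ before the last three are divided into consecutive *blocks*, one for each bet, in order. The coin of a placed bet is revealed at a specified boundary between two slots of its block. Let $\mathcal E_t$ be generated by all the windows and by the coins revealed up to time $t$. Whether a bet is placed is known before its block begins.

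Let $k(t)$ be the largest generation of a visited vertex whose window contains $t$, with $k(t)=0$ if there is none. By Lemma 5.1,
$$\mathbb P(k(t)\ge k)\le\varepsilon_k,\qquad k\ge1.\tag{5.3}$$
Finally, let $Z_k$ be the number of survivors in generation $k$, and put
$$\mathcal R_0=\sum_{v\text{ survives}}w_{|v|}|\Delta_v| .$$

**Lemma 5.2.**

*i) Almost surely finitely many bets are placed. The expected number of placed bets with given $(k,l)$ is $1/x_{k,l}$. Moreover $\mathbb EZ_k=1/w_k$, $\mathbb EZ_k^2\le2^{1-k}$ and $\mathbb EZ_k^q\le C_q(2/3)^k$ for $q\ge1$.*

*ii) For every surviving $v$,*
$$\Big|\sum_{b=(v',l)\text{ placed inside }I_v}x_b\sigma_b\,\beta(I_{v'})+w_{|v|}\beta(I_v)\Big|\le\mathcal R_0 .$$

*iii) We have $\mathbb E\mathcal R_0\le2\sum_{k\ge1}r_k^{-1/2}$, and $\|\mathcal R_0\|_q\le2\sum_{k\ge0}w_k\|Z_k\|_q\,r_{k+1}^{-1/q}$ for $q\ge2$.*

*Proof.* i) Given $Z_{k-1}$, the variable $Z_k$ is binomial with mean $Z_{k-1}w_{k-1}/w_k\le Z_{k-1}/2$. So $\mathbb EZ_k=1/w_k$, and $Z_k=0$ eventually. The expected number of bets in question is $r_k2^{1-l}/w_{k-1}=1/x_{k,l}$.

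The second moment bound follows by induction from $\mathbb EZ_k^2\le\frac14\mathbb EZ_{k-1}^2+\frac12\mathbb EZ_{k-1}$. For $0\le y\le1$,
$$\mathbb E(1+y)^{Z_k}\le\mathbb Ee^{yZ_{k-1}/2}\le\mathbb E(1+\tfrac23y)^{Z_{k-1}}.$$
Hence $\mathbb E[2^{Z_k}-1]\le(2/3)^k$, which gives the last bound.

ii) Multiply (5.2) at $v'$ by $\beta(I_{v'})$ and sum over the visited proper descendants $v'$ of $v$. The result is $-w_{|v|}\beta(I_v)+\sum w_{|v'|}\Delta_{v'}$, where the last sum runs over $v$ and its surviving descendants.

iii) Condition on the coins, and use (5.1) and Minkowski's inequality. ∎

The next lemma is the last step in each example.

**Lemma 5.3.** *Suppose Assumption 3.1 holds, $\mathbb F$ is trivial and $h=0$. Suppose the family $\{\xi\cdot X_1^\beta:|\beta|\le1\}$ is uniformly integrable, and $|\mathbb E[\xi\cdot X_1^\beta]|>1/2$ for $\beta\equiv1$. Then multiplying $\psi$ by a suitable deterministic function bounded by $2$ gives a counterexample.*

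*Proof.* If $\beta_n\to0$ a.e. and $|\beta_n|\le1$, then $\xi\cdot X_1^{\beta_n}\to0$ in probability, and hence in $L_1$. By the Radon–Nikodym theorem, $\mathbb E[\xi\cdot X_1^\beta]=\int_0^1\beta_tc_t\,dt$ for an integrable function $c$. The set $\mathcal T=\{|c|\ge1/2\}$ has positive measure. Multiply $\psi$ by $\mathbf 1_{\mathcal T}/c$. This replaces $X^u$ by $X^{u\mathbf 1_{\mathcal T}/c}$ and leaves $A,\xi,p,\kappa$ unchanged. ∎

## 6. Application to default risk

We call $\mu$ a *default noise* if $\mu_t=\mathbf 1_{\{\tau\le t\}}-\int_0^{t\wedge\tau}\nu_s\,ds$, where $\tau$ is the first jump of a doubly stochastic Poisson process with intensity $\nu$.

**Theorem 6.1.** *There is a counterexample with $d=2$ and a default noise, in which $\xi$, $\psi$ and $\int_0^1\nu_t\,dt$ are bounded and, for every $1\le q<\infty$,*
$$\mathbb E\Big(\int_0^1|A_t|\,dt\Big)^q+\sup_t\mathbb E\sup_{s\ge t}|G_s(t)|^q+\sup_{u\text{ admissible}}\mathbb E\sup_t|X_t^u|^q<\infty .$$
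*In particular the $L_2$-conditions hold.*

**Theorem 6.2.** *For every $\alpha>2$ there is a counterexample with $d=2$ and a default noise, in which $A=0$, $\psi\in\mathcal I$ and $\mathbb E\big[|\xi|^2/\log^\alpha(e+|\xi|)\big]<\infty$.*

We first describe the part of the construction common to both theorems. The $w_k$ are chosen later. Let
$$r_k=4^{k^2+5},\qquad\gamma_k=2^{-k}/R_k,\qquad\ell_k=6w_k/\gamma_k,\qquad\varepsilon_k=e^{-\ell_k}.$$
Each block has two slots, so $m_k=2L_k+3$. The coin is revealed between the two slots.

Let $\theta$ start at $0$ and jump by $(-1)^l\gamma_{|v|}\sigma_b$ when the coin of a placed bet $b=(v,l)$ is revealed. At each vertex, all the placed coins except possibly the last equal $1$. Since the signs $(-1)^l$ alternate, a vertex of generation $k$ never contributes more than $2\gamma_k$ to $|\theta|$. Thus $|\theta|\le2$, and $\theta$ is an $(\mathcal E_t)$-martingale. Put $\Theta_t=(1,\theta_t)$, so that $1\le|\Theta_t|\le3$.

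On a slot $I$ of a placed bet $b=(v,l)$ of generation $k$, define
$$a_t=\pm\frac{(-1)^lx_b}{\gamma_k|I|}\,(-\theta_{t-},1),$$
with the sign $+$ on the first slot and $-$ on the second. Elsewhere let $a=0$. Then $a$ is predictable, and
$$\Theta_{t-}\cdot a_t=0,\qquad\frac{2x_b}{\gamma_k}\le\int_{\text{block of }b}|a_t|\,dt\le\frac{6x_b}{\gamma_k}.\tag{6.1}$$

Suppose $\beta$ had the average $\beta(I_v)$ on both slots. Then the block would contribute exactly $x_b\sigma_b\beta(I_v)e_1$ to $\int\beta a\,dt$, where $e_1=(1,0)$. The true contribution differs from this by at most $6x_bo_v/\gamma_k$. By Lemma 5.2 ii), for every surviving $v$,
$$\Big|\int_{I_v}\beta_ta_t\,dt+w_{|v|}\beta(I_v)e_1\Big|\le\mathcal R:=\mathcal R_0+\sum_{v'\ne\emptyset}\ell_{|v'|}o_{v'} .\tag{6.2}$$
By (5.1) and Lemma 5.2 iii),
$$\mathbb E\mathcal R\le2\sum_k\big(r_k^{-1/2}+R_k\ell_k\varepsilon_k\big)<\tfrac1{20}.\tag{6.3}$$

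Let $\nu\ge0$ be $(\mathcal E_t)$-predictable, pathwise integrable, and positive exactly where $a\ne0$. Let $\tau$ be the first time that $\int_0^t\nu_s\,ds$ exceeds a unit exponential variable independent of the scheme. Let $\mathbb G$ be the usual progressive enlargement of $(\mathcal E_t)$ by $\tau$. The process
$$D_t=\mathbf 1_{\{\tau>t\}}\exp\int_0^t\nu_s\,ds$$
satisfies $dD=-D_-\,d\mu$, and conditionally on $\mathcal E_1$ it is a martingale with mean $1$.

Let $\Gamma>0$ be adapted and absolutely continuous, with $\Gamma_0=1$, and with $\Gamma_1=1$ on $\{\tau>1\}$. With the convention $0/0=0$, put
$$A_t=\frac{\dot\Gamma_t}{\Gamma_t}\,\mathrm{Id},\qquad\psi_t=-\mathbf 1_{\{t\le\tau\}}\frac{\Gamma_ta_t}{\nu_t},\qquad\xi=D_1\Theta_1 .$$
Then $G_s(t)=(\Gamma_s/\Gamma_t)\mathrm{Id}$, $p_0=\xi$, and
$$X_t^\beta=\Gamma_t\Big(\int_0^{t\wedge\tau}\beta_sa_s\,ds-\mathbf 1_{\{\tau\le t\}}\frac{\beta_\tau a_\tau}{\nu_\tau}\Big).\tag{6.4}$$

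**Lemma 6.3.** *For all such $w_k$, $\nu$ and $\Gamma$, the hypotheses of Lemma 5.3 hold.*

*Proof.* The process $\Theta$ remains a martingale in $\mathbb G$, and $\mathbb E[\xi|\mathcal G_t]=D_t\Theta_t$ is locally bounded. Given $\mathcal E_1$, the law of $\tau$ has no atoms in $[0,1]$. So $[\Theta,\mu]=0$, and
$$d(D\Theta)=-D_-\Theta_-\,d\mu+D_-\,d\Theta$$
is the Kunita–Watanabe decomposition. Hence $\kappa_t=-D_{t-}\Theta_{t-}/\Gamma_t$, and $h=0$ by (6.1).

By (6.4), $\xi\cdot X_1^\beta=D_1\Theta_1\cdot\int_0^1\beta a\,dt$. Using (6.2) at the root,
$$\Big|\xi\cdot X_1^\beta+D_1\int_0^1\beta_t\,dt\Big|\le3D_1\mathcal R .$$
Since $\mathbb E[D_1|\mathcal E_1]=1$, (6.3) shows that the expectation for $\beta\equiv1$ is at most $-17/20$.

The first $k$ generations contribute a bounded amount to $\mathcal R$. The mean of the rest is at most a tail of the series in (6.3). Both bounds are uniform in $\beta$, which gives uniform integrability. ∎

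It remains to choose $w_k$, $\nu$ and $\Gamma$ and to check the moments. The modification in Lemma 5.3 preserves all the stated bounds.

*Proof of Theorem 6.1.* Take $w_k=2^k$, so that $\log\ell_k=O(k^3)$. By (5.1) and Lemma 5.2, $\sup_\beta\|\mathcal R\|_q<\infty$ for all $q$.

For $v\ne\emptyset$, let $\chi_v$ be the continuous function which is $1$ on $I_v$, linear on the two neighbouring slots, and $0$ elsewhere. Put
$$\rho_t=\prod_{v\neq\emptyset\text{ survives}}\ell_{|v|+1}^{-2\chi_v(t)},\qquad\nu_t=\rho_t|a_t|,\qquad\Gamma_t=\rho_{t\wedge\tau}.$$
The survival of $v$ is known before $\chi_v$ becomes positive, so $\rho$ is adapted. Also $\rho\le1$, $\rho_0=\rho_1=1$ and $|\psi|\le1$.

By (6.1), the blocks of generation $k$ contribute at most $R_k\ell_k$ to $\int|a|\,dt$. For $k\ge2$ we have $\rho\le\ell_k^{-2}$ on the blocks of placed bets, so they contribute at most $R_k/\ell_k\le2^{-k}$ to $\int\nu\,dt$. Hence $\int_0^1\nu\,dt$ and $\xi$ are bounded.

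Next, $\int_0^1|A|\,dt\le4\sum_kZ_k\log\ell_{k+1}$, which has all moments by Lemma 5.2 i). Also
$$\sup_{s\ge t}|G_s(t)|\le1/\rho_t\le\exp\big(Ck(t)^4\big).$$
By (5.3) and $\varepsilon_k\le\exp(-2^k)$, every moment of this variable is bounded uniformly in $t$.

Finally, fix $t$ and let $v$ be the deepest survivor with $t\in I_v$, say $|v|=k$. Consider the children of $v$ and of its ancestors. The set $\{a\ne0\}\cap(0,t]$ is covered by their blocks, and by the intervals $I_{v'}\subseteq(0,t]$ of the survivors $v'$ among them. By (6.1) and (6.2),
$$\Big|\int_0^t\beta a\,ds\Big|\le\sum_{j=1}^{k+1}r_j(\ell_j+w_j+\mathcal R)\le C\ell_{k+1}^2(1+\mathcal R).$$
If $k\ge1$, then $\rho_t\le\ell_{k+1}^{-2}$. Therefore (6.4) gives $\sup_t|X_t^\beta|\le C(1+\mathcal R)$. ∎

*Proof of Theorem 6.2.* Take $\log_2w_k=2^{k^4}$ for $k\ge1$, and $\Gamma=1$. Put
$$\Sigma_t=\int_0^t|a_s|\,ds,\qquad\Psi(s)=\frac{s}{\log^{\alpha/2}(e+s)} .$$
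The function $\Psi$ is subadditive, since $\Psi(s)/s$ decreases. Split $\Sigma_1$ over the placed bets. Using (6.1), Lemma 5.2 i) and $2x_{k,l}/\gamma_k\ge2^lw_{k-1}$, we get
$$\mathbb E\Psi(\Sigma_1)\le\sum_k\frac6{\gamma_k}\sum_{l\ge1}\log^{-\alpha/2}(2^lw_{k-1})\le C\sum_k\frac{(1+\log_2w_{k-1})^{1-\alpha/2}}{\gamma_k}.$$
This is finite, because $\alpha>2$ and $\log(1/\gamma_k)=O(k^3)$.

Let $\varphi(s)=(1+s)\log^{\alpha/2}(e+s)$ and $\nu_t=|a_t|\varphi'(\Sigma_t)/\varphi(\Sigma_t)$. Then $\mathbb P(\tau\ge t|\mathcal E_1)=1/\varphi(\Sigma_t)$. Since $\varphi'(s)\ge\log^{\alpha/2}(e+s)$,
$$\mathbb EQ(\psi)=\mathbb E\int_0^1\frac{|a_t|^2}{\nu_t\varphi(\Sigma_t)}\,dt=\mathbb E\int_0^{\Sigma_1}\frac{ds}{\varphi'(s)}\le C\,\mathbb E\Psi(\Sigma_1)<\infty .$$
On $\{\tau>1\}$ we have $\Sigma_1\le|\xi|\le3\varphi(\Sigma_1)$, and otherwise $\xi=0$. Hence
$$\mathbb E\frac{|\xi|^2}{\log^\alpha(e+|\xi|)}\le9\,\mathbb E\frac{\varphi(\Sigma_1)}{\log^\alpha(e+\Sigma_1)}\le9+9\,\mathbb E\Psi(\Sigma_1)<\infty .\qquad∎$$

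## 7. Application to Brownian noise

By Theorem 4.1 ii), Theorem 6.1 has no counterpart with continuous noise. We now show that the first moment of $\int|A|\,dt$ assumed there cannot be replaced by any lower moment.

**Theorem 7.1.** *There is a counterexample with $d=3$ and $\xi=e_1$, in which $\mu$ is a one-dimensional $\mathbb G$-Brownian motion, the $L_2$-conditions hold, and*
$$\mathbb E\Big(\int_0^1|A_t|\,dt\Big)^q<\infty\quad\text{for all }0<q<1 .$$
*Moreover $Q(\psi)$ and $P$ are bounded, and $\kappa=0$.*

*Proof.* Take $w_k=2^k$, and let $r_k$ be the least power of two not below $2^{k+10}k^4$. Then $L_k=O(k)$. Lemma 5.2 gives $\mathbb E\mathcal R_0\le1/16$ and $\|\mathcal R_0\|_2\le C\sum k^{-2}$.

A bet $b$ with indices $(k,l)$ is given $n_b=n_{k,l}=\lceil k^3x_{k,l}\rceil$ *samples*. Its block has four slots for each sample and two final slots. This determines $m_k$. Let $B_k=B^{k^2}$ and $\varepsilon_k=e^{-B_k}$, where $B$ is a large constant. Since $\log R_k=O(k^2)$, we may assume that generation $k$ of the whole tree has at most $B_k$ samples.

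Let $W$ be a Brownian motion independent of the scheme. Let $\mu=W$, and let $\mathbb G$ be generated by $W$ and $(\mathcal E_t)$. If $H_i$ is the first slot of the sample $i$, put
$$U_i(\beta)=|H_i|^{-1/2}\int_{H_i}\beta\,dW,\qquad\zeta_i=\sqrt{\pi/2}\ \operatorname{sign}U_i(1).$$
Given $\mathcal E_1$, the variables $\zeta_iU_i(\beta)$ are independent, with mean $\beta(H_i)$ and second moment at most $2$.

*The coefficients.* Write $X^{(1)},X^{(2)},X^{(3)}$ for the coordinates of the state. Let $i$ be a sample of a placed bet $b$ of generation $k$. Its four slots do the following.

1. Add $U_i(\beta)/B_k$ to $X^{(3)}$. That is, $A=0$ and $\psi=B_k^{-1}|H_i|^{-1/2}e_3$ on $H_i$.
2. Multiply $X^{(3)}$ by $B_k$.
3. Add $\zeta_i(x_b/n_b)X^{(3)}$ to $X^{(2)}$.
4. Multiply $X^{(3)}$ by $B_{k+1}^{-4}$.

After the last sample of $b$, its coin is revealed. The two final slots do the following.

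5. Add $\sigma_bX^{(2)}$ to $X^{(1)}$.
6. Multiply $X^{(2)}$ by $B_{k+1}^{-4}$.

Each of the steps 2–6 is the flow of a matrix $A$ that is constant on the slot, known at its start, and has one non-zero entry. Since $x_b/n_b\le1$, the integral of $|A|$ over the slot is $O(k^2)$. We set $\psi=0$ outside the steps 1, and $A=0$ outside the steps 2–6. Then $Q(\psi)\le\sum_kB_k^{-1}$.

*The moments of $A$.* Let $\mathcal N_k$ be the number of samples of placed bets in generation $k$. By Lemma 5.2 i), $\mathbb P(\mathcal N_k>0)\le2^{1-k}$ and
$$\mathbb E\mathcal N_k=\sum_l\frac{n_{k,l}}{x_{k,l}}\le k^3L_k+\frac{2r_k}{w_{k-1}}=O(k^4).$$
For $q<1$, subadditivity and Hölder's inequality give
$$\mathbb E\Big(\int_0^1|A|\,dt\Big)^q\le C\sum_kk^{2q}(\mathbb E\mathcal N_k)^q\,\mathbb P(\mathcal N_k>0)^{1-q}<\infty .$$

*The state.* Put $\beta^t=\beta\mathbf 1_{[0,t]}$. By linearity, $X_t^\beta=\sum_iy_i(t)U_i(\beta^t)$, summed over the samples of placed bets. Here $y_i(t)$ is the vector $e_3/B_k$ transported by the flow from $H_i$ to time $t$, and $k$ is the generation of $i$.

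The third coordinate of $y_i$ equals $1$ during step 3 of sample $i$. From one sample to the next, the generation rises by at most one. So between step 3 of a sample of generation $j$ and the next step 3, this coordinate is multiplied by at most $B_{j+1}^{-3}\le1/2$. All later transfers to the second coordinate therefore total at most $CB_k^{-3}$ in absolute value.

An amount put in the second coordinate during $b$ is added to the first with the sign $\sigma_b$. It is then multiplied by $B_{k+1}^{-4}$, and every later bet at least halves it. Consequently $|y_i(t)|\le C$ always, and after the block of $b$,
$$\big|y_i(t)-\sigma_b\zeta_i(x_b/n_b)e_1\big|\le CB_k^{-3}.\tag{7.1}$$
These constants do not depend on $B$.

Define
$$\Pi(\beta)=\sum_{b\text{ placed}}\sigma_b\frac{x_b}{n_b}\sum_{i\in b}\zeta_iU_i(\beta).$$
At most one block contains $t$, and it has at most $B_{k(t)}$ samples. Since $\mathbb E[U_i(\beta^t)^2|\mathcal E_1]\le1$, (7.1) yields
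$$\|X_t^\beta-\Pi(\beta^t)e_1\|_2\le C\sum_{k\ge1}B_k^{-2}+C\|B_{k(t)}\|_2 .\tag{7.2}$$
The last term is bounded uniformly in $t$ by (5.3). It can be omitted for $t=1$, which lies in no block.

By Lemma 5.2,
$$\Big|\mathbb E[\Pi(\beta)|\mathcal E_1]+\int_0^1\beta\,dt\Big|\le\mathcal R_0+\sum_{v\ne\emptyset}w_{|v|}o_v ,$$
$$\mathbb E\operatorname{Var}(\Pi(\beta)|\mathcal E_1)\le2\sum_{k,l}\frac{x_{k,l}}{n_{k,l}}\le2\sum_k\frac{L_k}{k^3}<\infty .$$
By (5.1), the $L_2$-norm of $\sum w_{|v|}o_v$ is at most $2\sum R_kw_k\varepsilon_k$, which tends to $0$ as $B\to\infty$. Together with (7.2) this gives
$$\sup_{\beta,t}\mathbb E|X_t^\beta|^2<\infty .$$
It also shows that $\mathbb E[e_1\cdot X_1^\beta]<-1/2$ for $\beta\equiv1$, once $B$ is large.

*The adjoint processes.* The $j$-th coordinate of $p_t$ is $e_1\cdot G_1(t)e_j$. For $j=1$ it equals $1$. For $j=2,3$ it has the form $\sum_b\sigma_bz_b$, summed over the placed bets whose step 5 ends after $t$. Each $z_b$ is determined by $W$, the windows and the coins preceding $\sigma_b$.

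The first step 3 ending after $t$ has generation at most $k(t)+1$. The argument for (7.1) therefore gives $\sum_b|z_b|\le CB_{k(t)+1}$. By (5.3), $\sup_t\mathbb E|p_t|^2<\infty$.

The terms whose coin is revealed after $t$ have conditional mean zero given $\mathcal G_t$. Hence
$$P_t=\mathbb E[p_t|\mathcal G_t]=(1,P_t^{(2)},0).$$
During step 5 of a bet $b$, $P_t^{(2)}$ is $\sigma_b$ times the fraction of the slot that remains. At other times it is $0$. So $P$ is bounded and has finite variation, which gives $\kappa=0$ and $h=0$. Lemma 5.3 completes the proof. ∎

## 8. A remark on the assumptions used

In [Sj14] the payoff is $\int_0^Tf_t(u_t,X_t)\,dt+g(X_T)$, and the hypotheses are written in terms of two auxiliary processes. For the state equation (1.2), their vector form is
$$K_t=\nabla g(X_T)+\int_t^T\nabla_xf_s\,ds,\qquad F_s=A_s^\top K_s .$$
The adjoint process there is $K_t+\int_t^TG_s(t)^\top F_s\,ds$. Besides smoothness and $\psi\in\mathcal I$, the requirements of [Sj14, Assumption 3.1, Definition 4.1, Assumptions 4.2–4.3] are the following.

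- The quantities $f$, $\nabla_xf$, $g$ and $\nabla g$ are square integrable along the state.
- For every $t$, $\mathbb E\int_t^T|G_s(t)^\top F_s|^2ds<\infty$.
- The derivative $X_t^\beta$ of the state is in $L_2$ for every $t$.
- The derivatives of the running and terminal payoffs along $u+y\beta$ are uniformly integrable for small $y$.
- These perturbed controls, and the simple controls, are admissible.

**Corollary 8.1.** *For each $d\ge2$ there is a problem with deterministic controls that satisfies the vector form of these hypotheses, and for which both implications of the maximum principle fail. For $d\ge3$ the noise can be taken to be a Brownian motion.*

*Proof.* Start from Theorem 6.1 or 7.1, adding zero coordinates if needed. Extend the horizon to $T=2$, with $A=\mathrm{Id}$ and $\psi=0$ on $(1,2]$. Put
$$g(x)=\xi\cdot x,\qquad f_t(u,x)=-\tfrac12u^2-\mathbf 1_{\{t>1\}}\,\xi\cdot x .$$
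Since $X_t=e^{t-1}X_1$ for $t\ge1$, the total payoff is $\xi\cdot X_1-\frac12\int_0^2u^2dt$. Also $K_t=F_t=(t-1)^+\xi$. For $t\le1$ this gives
$$G_s(t)^\top F_s=(s-1)^+e^{s-1}p_t,\qquad K_t+\int_t^2G_s(t)^\top F_s\,ds=p_t .$$
For $t>1$ we have $|G_s(t)^\top F_s|\le e|\xi|$.

So the adjoint process on $[0,1]$ is unchanged, and the first three requirements follow from the $L_2$-conditions. The fourth holds because the state is linear in $y$ and the controls are bounded. Hence all deterministic $\mathcal U$-valued controls are admissible, which gives the fifth. We still have $\partial\mathcal H_t/\partial u=-u_t$, and the optimal control is still $\mathbf 1_{\mathcal T}$. ∎

**Remark 8.2.** In [Sj14] the process $\kappa$ is written as the diagonal $\mathscr D_tp_t$. For $s>t$ we have $\mathscr D_sp_t=G_t^{-\top}\mathscr D_sp_0$, and our $\kappa_t$ is this expression at $s=t$. In the examples, approaching the diagonal from $s<t$ gives the same value. In Theorem 6.1,
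$$\mathscr D_sp_t=-D_{s-}\mathbb E[\Theta_1/\rho_t\,|\,\mathcal E_{s-}],$$
which tends to $\kappa_t$ as $s\uparrow t$. In Theorem 7.1, $\mathscr D_sp_t=0$ for $s<t$, because $P_t$ is $\mathcal E_t$-measurable. The failure is thus not a matter of how the diagonal is read.

**Remark 8.3.** Any positive delay has the same effect as having no information. Given $\delta>0$, rescale time so that an example takes place in $[1,1+\delta/2]$, and let $\mathbb G$ be trivial before time $1$. Then $\mathcal F_t=\mathcal G_{(t-\delta)^+}$ is trivial for as long as the control acts on the state.
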